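# A Short Proof of Sharp Minimaxity for Two-Stage Sequential Estimation of Analytic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Efromovich (2022) showed that an analytic multivariate regression can be estimated in two stages with an assigned mean integrated squared error (MISE) and, asymptotically, the mean stopping time of an oracle. This note gives a short, self-contained proof for the same estimator. One elementary bound for a quadratic U-statistic controls both the data-driven cutoffs and the estimated noise level. The MISE then follows from one application of Parseval's identity, with no case analysis. The argument needs no smoothness of the design density or the scale function, and it gives explicit remainder terms.

**Keywords:** Adaptation; Assigned risk; Dyadic decomposition; Stopping time; U-statistic.

**Subject Classifications:** 62G08; 62L12.

## 1 Introduction

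The number of observations needed to estimate a curve with a prescribed accuracy depends on its smoothness and on the level of noise. An oracle who knows both can fix the sample size in advance. The statistician must learn it from the data, and the Wald problem is to do so without sampling longer, on average, than the oracle. For a normal mean, two-stage sampling with prescribed accuracy goes back to Stein (1945). Stopping rules that bound the MISE of a density estimator were studied by Martinsek (1992). For Sobolev classes, Efromovich (1995) showed that sharp adaptation requires the smoothness to be confined to a known narrow range. Efromovich (2022) found that this obstacle disappears for analytic regression functions, and that result is our subject.

The observations $(\mathbf X_l,Y_l)$, $l\ge1$, are independent copies of $(\mathbf X,Y)$, where

$$Y=m(\mathbf X)+\sigma(\mathbf X)\xi \tag{1.1}$$

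and $\mathbf X$ has a known density $f$ on $R=[0,1]^k$. Put $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos(\pi jx)$ for $j\geq 1$, and $\varphi_{\mathbf i}(\mathbf x)=\prod_r\varphi_{i_r}(x_r)$ for $\mathbf i\in\{0,1,\dots\}^k$. The regression function belongs to

$$\mathcal A=\Big\{m=\sum_{\mathbf i}\theta_{\mathbf i}\varphi_{\mathbf i}:\ \sum_{\mathbf i}a_{\mathbf i}\theta_{\mathbf i}^2\le Q\Big\},\qquad a_{\mathbf i}=1+\sum_{r=1}^k(1+i_r)^{2b_r}e^{c_ri_r}. \tag{1.2}$$

The parameters $b_r\in\mathbb R$, $c_r>0$ and $Q>0$, the function $\sigma$ and the law of $\xi$ are unknown to the statistician.

Our aim is to reprove the main result, Theorem 3, of Efromovich (2022). The original proof is the only one we know. It imports a fourth-moment inequality for U-statistics from Efromovich (2000) and another for the estimated noise level from Efromovich (2013). It then splits the MISE according to whether the selected cutoffs fall below, between or above two vectors of oracle cutoffs. These cases need a fixed-sample efficiency theorem, summability of the Fourier coefficients of $\sigma^2/f$, fourth moments of randomly stopped averages, and a summation of tail probabilities. The lower half of the asserted equality for the mean stopping time rests on a sequential minimax lower bound.

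None of these ingredients is needed here. Three observations replace them.

1. The estimated tail sums satisfy one inequality that holds at all cutoffs simultaneously, so the random cutoff can be substituted into it.
2. The estimate of the noise level is a sample mean plus a U-statistic of the same kind, so the same lemma handles it.
3. The resulting bias bound, applied to a function with a single nonzero Fourier coefficient, gives the lower half of the equality.

The tools are classical. The estimator and the comparison of its cutoffs with $c_r^{-1}\ln(1/\varepsilon)$, where $\varepsilon$ is the assigned MISE, are due to Efromovich (2022). Conditioning on the first stage is Stein's idea. Lemma 1 uses the decomposition of Hoeffding (1948), as does Laurent (1996) for projection estimators of quadratic functionals. Absorbing a linear term into a fraction of a squared norm is standard in model selection; see Barron, Birgé and Massart (1999). The dyadic argument in Lemma 3 is that of Rademacher (1922) and Menshov (1923); see also Section 3 of Lewko and Lewko (2011).

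Section 2 describes the oracle's benchmark, Section 3 states the procedure and the main theorem, Section 4 contains the proofs, and Section 5 concludes.

We use the following notation. Set

$$q=\lceil2+\ln(\varepsilon^{-1}+1)\rceil,\qquad p=\lceil2+\ln\ln(\varepsilon^{-1}+3)\rceil,\qquad M=\varepsilon^{-1}q^k\prod_{r=1}^kc_r^{-1}.$$

Inequalities between vectors are coordinatewise, $|B|$ is the cardinality of $B$, and $\|\cdot\|$ is the norm of $L_2(R)$. Throughout, $\varepsilon$ is sufficiently small. The threshold for $\varepsilon$, the generic constants $C$ and the constants in $O(\cdot)$ depend only on $k$, the parameters of $\mathcal A$ and the constants in Assumption 1. Finally, $\delta$ denotes a generic quantity of the form $Cp^Cq^{-1/2}$. Thus $\delta$ absorbs any fixed power of $p$, and $\delta\le1/p$ because $p=O(\ln q)$.

## 2 Benchmark set by the oracle

**Assumption 1.** *The functions $f$ and $\sigma$ are measurable with values in $[w_1,w_2]$, where $w_1>0$. The error $\xi$ is independent of $\mathbf X$, with $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$ and $\mathbb E\xi^4\le w_3$.*

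These are the hypotheses of Theorem 3 of Efromovich (2022) without the differentiability of $f$ and $\sigma$. Put

$$d=\int_R\frac{\sigma^2(\mathbf x)}{f(\mathbf x)}\,d\mathbf x,\qquad v=d\,\mathbb E\xi^2 .$$

The oracle's sample size $n^*=n^*(\varepsilon)$ is the least integer $n\ge2$ with $n\ge A(\ln n)^k$, where $A=d/(\varepsilon\prod_rc_r)$. It tends to infinity, and minimality gives $A(\ln n^*)^k\le n^*<1+A(\ln n^*)^k$. Taking logarithms and using $\ln A=q+O(1)$, we get $\ln n^*=q+O(p)$. Hence

$$n^*=dM\,(1+O(p/q)). \tag{2.1}$$

The next statement yields the oracle's lower bound in Theorem 1(ii) of Efromovich (2022), and so explains why matching $n^*$ is called sharp-minimax. We prove it for completeness. It is not used in the proof of the main theorem.

**Theorem 1 (Lower bound).** *Let $f\equiv1$, let $\sigma$ be constant and let $\xi$ be standard normal. Suppose that a sequential estimator $\check m$ with stopping time $\tau$, possibly depending on $\mathcal A$ and $\sigma$, satisfies $\sup_{m\in\mathcal A}\mathbb E\|\check m-m\|^2\le\varepsilon(1+o(1))$ as $\varepsilon\to0$. Then $\sup_{m\in\mathcal A}\mathbb E\tau\ge n^*(1+o(1))$.*

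## 3 Two-stage estimator with assigned MISE

We recall the procedure of Efromovich (2022). Both stages use the same construction. Let $\Lambda=\{\mathbf i:\max_ri_r\le q/p^4\}$. Given a sample of size $n$, its first $s$ observations produce a *pilot*

$$\tilde m=\sum_{\mathbf i\in\Lambda}\tilde\theta_{\mathbf i}\varphi_{\mathbf i},\qquad\tilde\theta_{\mathbf i}=\frac1s\sum_{l=1}^s\frac{Y_l\varphi_{\mathbf i}(\mathbf X_l)}{f(\mathbf X_l)}, \tag{3.1}$$

and the remaining observations produce

$$\hat\theta_{\mathbf i}=\frac1{n-s}\sum_{l=s+1}^n\frac{(Y_l-\tilde m(\mathbf X_l))\varphi_{\mathbf i}(\mathbf X_l)}{f(\mathbf X_l)},\qquad\mathbf i\notin\Lambda. \tag{3.2}$$

*First stage.* Take $n_0=\lfloor\varepsilon^{-1}q^kp^{-k-1}\rfloor+1$ observations and apply (3.1)–(3.2) with $s=n_1=\lceil n_0p^{-k-2}\rceil$. With $H=\{(j,0,\dots,0):qp<j\le qp+q^2\}$, estimate the noise level by

$$\hat d=\frac{n_0-n_1}{q^2}\sum_{\mathbf i\in H}\hat\theta_{\mathbf i}^2,\qquad\tilde d=\max\{1/p,\min(p,\hat d)\}. \tag{3.3}$$

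Let $\Gamma=\{0,\dots,qp\}^k$ and $\Gamma_r(J)=\{\mathbf i\in\Gamma:i_r>J\}$. Estimate the tail sum $F_r(J)=\sum_{\mathbf i\in\Gamma_r(J)}\theta_{\mathbf i}^2$ by

$$\tilde F_r(J)=\frac1{n_0(n_0-1)}\sum_{\mathbf i\in\Gamma_r(J)}\ \sum_{1\le l\ne l'\le n_0}\frac{Y_lY_{l'}\varphi_{\mathbf i}(\mathbf X_l)\varphi_{\mathbf i}(\mathbf X_{l'})}{f(\mathbf X_l)f(\mathbf X_{l'})}. \tag{3.4}$$

The integer cutoffs and the size of the second sample are

$$\tilde J_r=\min\{J:\ q/p\le J\le qp,\ \tilde F_r(J)\le\varepsilon/p\},\qquad\tilde n=\Big\lceil\varepsilon^{-1}\tilde d\prod_{r=1}^k\tilde J_r\Big\rceil. \tag{3.5}$$

The minimum exists because $\tilde F_r(qp)=0$.

*Second stage.* Take $\tilde n$ new observations, so that the stopping time is $T=n_0+\tilde n$. Apply (3.1)–(3.2) to the new observations with $s=n_2=\lceil\varepsilon^{-1}q^kp^{-k-2}\rceil$. This is possible because $\tilde n\ge\varepsilon^{-1}q^kp^{-k-1}$, which gives $n_2\le2\tilde n/p$. The box $\tilde B=\{\mathbf i:\mathbf i\le\tilde{\mathbf J}\}$ contains $\Lambda$, and the estimator is

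$$\hat m_T=\tilde m+\sum_{\mathbf i\in\tilde B\setminus\Lambda}\hat\theta_{\mathbf i}\varphi_{\mathbf i}. \tag{3.6}$$

**Theorem 2 (Main theorem).** *Under Assumption 1, for all sufficiently small $\varepsilon$,*

$$\sup_{m\in\mathcal A}\mathbb E\|\hat m_T-m\|^2\le\varepsilon(1+C/p), \tag{3.7}$$

$$\Big|\sup_{m\in\mathcal A}\frac{\mathbb ET}{n^*(\varepsilon)}-\mathbb E\xi^2\Big|\le C/p. \tag{3.8}$$

Both bounds are uniform in $f$, $\sigma$ and the law of $\xi$. Take the supremum over the nuisance classes of Efromovich (2022), whose error laws include the standard normal. The maximal MISE is then at most $\varepsilon(1+o(1))$, and the maximal value of $\mathbb ET/n^*$ equals $1+o(1)$. These are the two assertions of Theorem 3 of that paper.

Two points of notation should be recorded. Our $p$ is that paper's $q'$. Its printed definition of $q'(\varepsilon)$ repeats that of $q(\varepsilon)$, evidently a misprint: the fixed-sample version of $q'$ is an iterated logarithm, and display (4.22) there absorbs powers of $q'$ into $q^{1/2}$. Also, we exclude $n=1$ from the definition of $n^*$, since $\ln1=0$.

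## 4 Proofs

We begin with three deterministic facts. Put $J_r^\pm=\lfloor(q\pm\sqrt q)/c_r\rfloor$, so that $q/p\le J_r^\pm\le qp$ and $\varepsilon^{-1}\prod_rJ_r^\pm=M(1+O(q^{-1/2}))$. We have $a_{\mathbf i}\ge q^{-C}e^{q+\sqrt q}$ if $i_r>J_r^+$ for some $r$, and $a_{\mathbf i}\le q^Ce^{q-\sqrt q}$ if $\mathbf i\le\mathbf J^-$. Since $1\le\varepsilon e^q\le C$, it follows that

$$\sum_{\mathbf i:\ i_r>J_r^+}\theta_{\mathbf i}^2\le\varepsilon q^{-k}\quad\text{for all } m\in\mathcal A \text{ and all } r, \tag{4.1}$$

$$\sum_{\mathbf i\le\mathbf J^-}\theta_{\mathbf i}\varphi_{\mathbf i}\in\mathcal A\quad\text{whenever all }\theta_{\mathbf i}^2\le\varepsilon. \tag{4.2}$$

Further, with $\gamma=\min_rc_r/3$, every $m\in\mathcal A$ has $|\theta_{\mathbf i}|\le Ce^{-\gamma\max_ri_r}$. Hence

$$\|m\|_\infty\le C,\qquad\sum_{\mathbf i\notin\Lambda}|\theta_{\mathbf i}|\le Ce^{-\gamma q/(2p^4)}\le\delta. \tag{4.3}$$

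**Proof of Theorem 1.** We use the van Trees argument (Gill and Levit, 1995) on a parallelepiped, together with Wald's identities as in Wolfowitz (1947). We may assume that $t=\sup_m\mathbb E\tau<\infty$. Let the coefficients $\theta_{\mathbf i}$, $\mathbf i\le\mathbf J^-$, be independent with density $\lambda(x)=\varepsilon^{-1/2}\cos^2(\pi x/(2\sqrt\varepsilon))$ on $|x|\le\sqrt\varepsilon$, and let all other coefficients vanish. By (4.2) this prior is supported on $\mathcal A$. For $\mathbf i\le\mathbf J^-$ put $\check\theta_{\mathbf i}=\int_R\check m\varphi_{\mathbf i}$ and

$$S_{\mathbf i}=\frac{\lambda'(\theta_{\mathbf i})}{\lambda(\theta_{\mathbf i})}+\frac1\sigma\sum_{l=1}^\tau\xi_l\varphi_{\mathbf i}(\mathbf X_l).$$

Given $m$, Wald's identities show that the sum has mean zero and second moment $\mathbb E\{\tau\mid m\}$. The Fisher information of $\lambda$ is $\pi^2/\varepsilon$, and $d=\sigma^2$. Thus $\mathbb ES_{\mathbf i}^2\le\pi^2/\varepsilon+t/d$.

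On $\{\tau=n\}$, the variable $S_{\mathbf i}$ is the logarithmic derivative in $\theta_{\mathbf i}$ of the joint density of the coefficients and the first $n$ observations. Integration by parts gives $\mathbb E\{(\check\theta_{\mathbf i}-\theta_{\mathbf i})S_{\mathbf i}I(\tau=n)\}=\mathbb P(\tau=n)$. Both $\check\theta_{\mathbf i}-\theta_{\mathbf i}$ and $S_{\mathbf i}$ are square integrable, so we may sum over $n$ and apply the Cauchy–Schwarz inequality:

$$1\le(\pi^2/\varepsilon+t/d)\,\mathbb E(\check\theta_{\mathbf i}-\theta_{\mathbf i})^2.$$

Summing over $\mathbf i\le\mathbf J^-$ and using Bessel's inequality gives $\varepsilon M\le(\pi^2+\varepsilon t/d)(1+o(1))$. Since $\varepsilon M\to\infty$, the assertion follows from (2.1). ∎

The main theorem rests on the following bound.

**Lemma 1.** *Let $h$ be a bounded nonrandom function, and put $G=1+\|m-h\|_\infty^2$ and $W_l=(Y_l-h(\mathbf X_l))/f(\mathbf X_l)$. Let $B$ be a finite nonempty set of indices with $\int_Rh\varphi_{\mathbf i}=0$ for $\mathbf i\in B$. For $n\ge2$ set*

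$$U_B=\frac1{n(n-1)}\sum_{\mathbf i\in B}\ \sum_{1\le l\ne l'\le n}W_lW_{l'}\varphi_{\mathbf i}(\mathbf X_l)\varphi_{\mathbf i}(\mathbf X_{l'}),\qquad F_B=\sum_{\mathbf i\in B}\theta_{\mathbf i}^2.$$

*Then there is a random variable $\rho_B\ge0$ such that*

$$|U_B-F_B|\le F_B/2+\rho_B,\qquad\mathbb E\rho_B^2\le CG^2|B|/n^2. \tag{4.4}$$

**Proof.** The vectors $V_l=(W_l\varphi_{\mathbf i}(\mathbf X_l)-\theta_{\mathbf i})_{\mathbf i\in B}$ are independent, identically distributed and centered. For a unit vector $u$, the function $\psi=\sum_{\mathbf i\in B}u_{\mathbf i}\varphi_{\mathbf i}$ satisfies $\|\psi\|=1$ and $\psi^2\le2^k|B|$, and $\langle u,V_1\rangle$ is the centered version of $W_1\psi(\mathbf X_1)$. Since $\mathbb E\{W_1^4\mid\mathbf X_1\}\le CG^2$, we obtain

$$\mathbb E\langle u,V_1\rangle^2\le CG,\qquad\mathbb E\langle u,V_1\rangle^4\le CG^2|B|.$$

In particular, all eigenvalues of the covariance matrix $\Sigma$ of $V_1$ are at most $CG$.

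Choose $u$ so that $(\theta_{\mathbf i})_{\mathbf i\in B}=\sqrt{F_B}\,u$. Then

$$U_B-F_B=2\sqrt{F_B}\,L+D,\qquad L=\frac1n\sum_l\langle u,V_l\rangle,\qquad D=\frac2{n(n-1)}\sum_{l<l'}\langle V_l,V_{l'}\rangle.$$

As $2\sqrt{F_B}\,|L|\le F_B/2+2L^2$, we may take $\rho_B=2L^2+|D|$. The summands of $L$ are independent and those of $D$ are uncorrelated, all with mean zero. Therefore

$$\mathbb EL^4\le\frac{\mathbb E\langle u,V_1\rangle^4}{n^3}+\frac{3(\mathbb E\langle u,V_1\rangle^2)^2}{n^2},\qquad\mathbb ED^2=\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}.$$

Both quantities are at most $CG^2|B|/n^2$. ∎

The next lemma identifies the noise level. We only need its average over many frequencies, and this is why $\sigma^2/f$ need not be smooth.

**Lemma 2.** *Let $\tilde m$ be the pilot of either stage and let $\Delta=\|m-\tilde m\|_\infty$. Then $\mathbb E\Delta^2\le\delta$. Further, let $B$ be either $H$ or a box $\{\mathbf i\le\mathbf J\}$ with $\min_rJ_r\ge q/p$, and put $K_B=|B|^{-1}\sum_{\mathbf i\in B}\varphi_{\mathbf i}^2$. If $(\mathbf X,Y)$ is independent of $\tilde m$ and $W=(Y-\tilde m(\mathbf X))/f(\mathbf X)$, then*

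$$\big|\mathbb E\{W^2K_B(\mathbf X)\mid\tilde m\}-v\big|\le\delta+C\Delta^2. \tag{4.5}$$

**Proof.** Each $\tilde\theta_{\mathbf i}$ is unbiased with variance at most $C/s$, and $s\ge\varepsilon^{-1}$ in both stages. Since $|\varphi_{\mathbf i}|\le2^{k/2}$, (4.3) gives $\mathbb E\Delta^2\le C|\Lambda|^2\varepsilon+\delta\le\delta$.

The set $B$ is a product $B_1\times\dots\times B_k$, and $\varphi_j^2(x)=1+\cos(2\pi jx)$ for $j\ge1$. Hence $K_B\ge0$, $\int_RK_B=1$, and by orthogonality

$$\|K_B-1\|^2=\prod_{r=1}^k\Big(1+\frac{|B_r\setminus\{0\}|}{2|B_r|^2}\Big)-1\le Cp/q.$$

The conditional expectation in (4.5) equals $\int_Rf^{-1}[\sigma^2\mathbb E\xi^2+(m-\tilde m)^2]K_B$. This differs from $v$ by at most $C\|K_B-1\|+C\Delta^2$. ∎

The last lemma contains all that we need to know about the first stage.

**Lemma 3.** *(i) There is a random variable $\rho\ge0$ with $\mathbb E\rho\le\varepsilon\delta$ such that*

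$$|\tilde F_r(J)-F_r(J)|\le F_r(J)/2+\rho\quad\text{for all }1\le r\le k,\ 0\le J\le qp. \tag{4.6}$$

*(ii) $\mathbb E|\hat d-v|\le\delta$.*

**Proof.** (i) Apply Lemma 1 with $h=0$ and $n=n_0$, so that $G\le C$. Let $\ell=\lceil\log_2(qp+1)\rceil\le Cp$, and consider the nonempty dyadic slabs

$$S=\{\mathbf i\in\Gamma:\ t2^j\le i_r<(t+1)2^j\},\qquad1\le r\le k,\quad0\le j<\ell,\quad t=0,1,\dots$$

For fixed $r$ and $j$ they partition $\Gamma$, so $\sum_S|S|\le k\ell|\Gamma|$. The binary expansion of $2^\ell-1-J$ shows that $\Gamma_r(J)=\{\mathbf i\in\Gamma:J<i_r<2^\ell\}$ is a disjoint union of at most $\ell$ slabs. Both $U_B$ and $F_B$ are additive in $B$. Adding (4.4) over these slabs and using the Cauchy–Schwarz inequality gives (4.6) with $\rho=(\ell\sum_S\rho_S^2)^{1/2}$, where the sum is over all slabs. Finally,

$$\mathbb E\rho\le(\mathbb E\rho^2)^{1/2}\le C\ell|\Gamma|^{1/2}/n_0\le C\varepsilon p^{2+3k/2}q^{-k/2}\le\varepsilon\delta.$$

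(ii) Condition on the first pilot. Apply Lemma 1 to the remaining $n=n_0-n_1$ observations with $h=\tilde m$ and $B=H$, so that $G=1+\Delta^2$. This is allowed because $H\cap\Lambda=\emptyset$. Expanding the squares in (3.3) and separating the diagonal gives

$$\hat d=\frac{n-1}{q^2}\,U_H+\frac1n\sum_lW_l^2K_H(\mathbf X_l).$$

By (4.1), $nF_H\le1$. Since $|H|=q^2$, (4.4) shows that the first term has conditional absolute mean at most $CG/q$. The second term is a sample mean. Its conditional standard deviation is at most $CG/\sqrt n$, because $K_H\le2$. Its conditional expectation is within $\delta+C\Delta^2$ of $v$ by (4.5). Averaging over the pilot and using $\mathbb E\Delta^2\le\delta$ completes the proof. ∎

**Proof of Theorem 2.**

*Bias.* Let $\beta=\sum_{\mathbf i\notin\tilde B}\theta_{\mathbf i}^2$. Substituting $J=\tilde J_r$ in (4.6) gives $F_r(\tilde J_r)\le2\varepsilon/p+2\rho$. An index outside $\tilde B$ lies either in some $\Gamma_r(\tilde J_r)$ or outside $\Gamma$, where (4.1) applies. Therefore

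$$\mathbb E\beta\le k\,(2\varepsilon/p+2\mathbb E\rho+\varepsilon q^{-k})\le C\varepsilon/p. \tag{4.7}$$

*MISE.* Given the first stage and the second pilot, the second-stage estimates $\hat\theta_{\mathbf i}$, $\mathbf i\in\tilde B\setminus\Lambda$, are unbiased means of $\tilde n-n_2$ independent terms. By (4.5), their variances add up to at most $|\tilde B|(v+\delta+C\Delta^2)/(\tilde n-n_2)$. The second pilot is independent of the first stage, since $n_2$ is nonrandom. Parseval's identity thus yields

$$\mathbb E\|\hat m_T-m\|^2\le\frac{C|\Lambda|}{n_2}+\mathbb E\frac{(v+\delta)|\tilde B|}{\tilde n-n_2}+\mathbb E\beta. \tag{4.8}$$

The first term is at most $C\varepsilon p^{2-3k}\le C\varepsilon/p$. For the second term, $\tilde J_r\ge q/p$ and $n_2\le2\tilde n/p$ give

$$\frac{|\tilde B|}{\tilde n-n_2}\le\frac{(1+p/q)^k\prod_r\tilde J_r}{(1-2/p)\,\tilde n}\le\frac{\varepsilon(1+C/p)}{\tilde d}.$$

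Since $v\le p$, we have $\tilde d\ge v-|\hat d-v|$. Together with $\tilde d\ge1/p$ and Lemma 3(ii), this gives

$$\mathbb E\frac{v+\delta}{\tilde d}\le1+p\,(\delta+\mathbb E|\hat d-v|)\le1+1/p.$$

Inserting these bounds and (4.7) into (4.8) proves (3.7).

*Upper bound for the stopping time.* We have $|\tilde d-v|\le|\hat d-v|+1/p$, so $\mathbb E|\tilde d-v|\le2/p$. If $\tilde J_r>J_r^+$, then (3.5), (4.6) and (4.1) imply

$$\varepsilon/p<\tilde F_r(J_r^+)\le\tfrac32\varepsilon q^{-k}+\rho.$$

By Markov's inequality this event has probability at most $\delta$. Since always $\tilde d\prod_r\tilde J_r\le p^{k+1}q^k$, every $m\in\mathcal A$ satisfies

$$\mathbb ET\le n_0+1+\varepsilon^{-1}\Big(\mathbb E\tilde d\,\prod_rJ_r^++k\delta p^{k+1}q^k\Big)\le M(v+C/p). \tag{4.9}$$

*Lower bound for the stopping time.* Take $m=\sqrt\varepsilon\,\varphi_{\mathbf J^-}$, which lies in $\mathcal A$ by (4.2). For this function $\beta=\varepsilon I(\mathbf J^-\notin\tilde B)$, so (4.7) gives $\mathbb P(\tilde{\mathbf J}\ge\mathbf J^-)\ge1-C/p$. Using $\mathbb E|\tilde d-v|\le2/p$ again, we get

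$$\mathbb ET\ge\varepsilon^{-1}\,\mathbb E\{\tilde d\,I(\tilde{\mathbf J}\ge\mathbf J^-)\}\prod_rJ_r^-\ge M(v-C/p). \tag{4.10}$$

Since $v/d=\mathbb E\xi^2$, relations (4.9), (4.10) and (2.1) prove (3.8). ∎

## 5 Conclusion

The proof shows why two stages suffice. The first sample is smaller than the oracle's only by a power of $p$. The U-statistics estimate sums of about $q^k$ squared coefficients, and, apart from a fraction of the sum itself, their errors grow only like the square root of that number. This gain of $q^{k/2}$ outweighs every power of $p$, including the cost of treating all cutoffs at once. Analyticity enters only through (4.1)–(4.3).

Two questions remain. The remainder $1/p$ decreases very slowly, so the result says little about small samples, and it would be useful to know the best remainder attainable with other tuning sequences. The fourth moment of $\xi$ is used only to bound $\mathbb EL^4$ in Lemma 1 and the variance of the sample mean in Lemma 3(ii), and it is natural to ask how far this assumption can be weakened.
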